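# The Convergence of OrthoMADS on Lipschitz Functions Depends on the Polling Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mesh adaptive direct search produces a Clarke stationary point provided that its poll directions are dense along a convergent subsequence of unsuccessful iterates. We show that for OrthoMADS, with its published directions and mesh update and with no search step, this proviso can fail at every accumulation point. In each dimension $n\ge 3$, we construct a starting point and a Lipschitz function whose only Clarke stationary point is its global minimizer. When the poll is opportunistic and is ordered by angle with the last successful step, the iterates accumulate on a segment that does not contain the minimizer. The poll size goes to zero, and a quadratic sufficient decrease condition holds. In contrast, when the poll is complete or follows a fixed order, OrthoMADS without search step has a Clarke stationary accumulation point on every locally Lipschitz function with a bounded level set.

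**Key words**

Mesh adaptive direct search, convergence analysis, nonsmooth optimization, opportunistic polling, Halton sequence.

## 1 Introduction

We study the minimization of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, by a method that only compares function values. A point $x$ is Clarke stationary if, for every $d$,
$$f^\circ(x;d)=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sd)-f(y)}{s}\ \ge\ 0 .$$

For continuously differentiable functions with compact level sets, Torczon [10] proves that pattern search has a stationary accumulation point, whatever the polling order. Audet [2] shows that there may be infinitely many accumulation points, and that one of them may be nonstationary. For nonsmooth functions, Audet and Dennis [3] introduce mesh adaptive direct search (MADS). They prove that $f^\circ(\hat x;d)\ge0$ if, along one subsequence of unsuccessful iterations with vanishing poll size, the iterates converge to $\hat x$ and normalized poll directions converge to $d$.

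OrthoMADS [1] is the deterministic instance designed to supply such directions. The directions of its unsuccessful iterations are dense in the sphere, so the limit is Clarke stationary whenever the iterates converge and the poll size goes to zero. But the examples of [2] show that iterates need not converge, and the directions are then divided among the accumulation points. The question is whether at least one of these points must be stationary, as in the smooth case.

We recall the method. Let $\pi_1<\dots<\pi_n$ be the first $n$ primes, and let $e=(1,\dots,1)$. The $i$-th coordinate of the Halton point $u_t$ is $\sum_a d_a\pi_i^{-a-1}$, where $t=\sum_a d_a\pi_i^a$ is the expansion of $t$ in base $\pi_i$. Set $\omega_t=(2u_t-e)/\|2u_t-e\|$. For an integer $\ell$, called the *level*, let $q$ be the longest vector of the form $\mathrm{round}(\alpha\omega_t)$, $\alpha\ge0$, with $\|q\|\le2^{|\ell|/2}$. Define
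$$P(t,\ell)=\min(1,4^{-\ell})\,\bigl(\|q\|^2I-2qq^T\bigr).$$

Iteration $k$ has an iterate $x_k$, a level $\ell_k$, a poll size $\Delta_k=2^{-\ell_k}$ and an index $t_k$. Initially $\ell_0=0$ and $t_0=\pi_n$. The poll points are $x_k\pm P(t_k,\ell_k)e_j$, $1\le j\le n$. If one of them improves on $x_k$, an improving point becomes $x_{k+1}$ and $\ell_{k+1}=\ell_k-1$. Otherwise $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$. The index is chosen as follows.

- If $\ell_k=\max_{j\le k}\ell_j$, then $t_k=\ell_k+t_0$. We call this a *record* iteration.
- Otherwise $t_k=1+\max_{j<k}t_j$. We call this a *fresh* iteration.

The optional search step is empty throughout this paper. A *complete* poll accepts the best improving point, and an *opportunistic* poll accepts the first one. The *last-success order* sorts the poll steps by increasing angle with the most recent successful step. Ties, and the order before the first success, are settled by any fixed rule. Sorting by the last successful direction is a standard strategy, available in NOMAD [4].

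Our main result answers the question in the negative.

**Theorem 1.1** *Let $n\ge3$. There are a point $x_0$ and a Lipschitz, positively homogeneous function $f:\mathbb R^n\to\mathbb R$, positive outside the origin, for which OrthoMADS with no search step and opportunistic polling in last-success order behaves as follows.*

-i- *$\Delta_k\to0$, and each successful iteration decreases $f$ by $\Delta_k^2$.*

-ii- *The values $f(x_k)$ converge to $1$, whereas $\min f=0$.*

-iii- *The accumulation points of $(x_k)$ form a segment, and $f^\circ(\hat x;-\hat x)\le-1$ at each of them. In particular, none is Clarke stationary.*

By -i-, a sufficient decrease test with forcing function $\gamma\Delta^2$ does not help, since it suffices to multiply $f$ by a constant. The second result shows that the order is responsible for the failure.

**Theorem 1.2** *Let $f$ be locally Lipschitz with $\{x:f(x)\le f(x_0)\}$ bounded. Run OrthoMADS with no search step, and suppose that the poll is either complete, or opportunistic and always starts with the same signed column of $P(t_k,\ell_k)$. Then $\liminf\Delta_k=0$, and the limit of every convergent subsequence of iterates along which $\Delta_k\to0$ is Clarke stationary.*

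On the function of Theorem 1.1, these two variants therefore converge to the minimizer from every starting point. That function is nonconvex and is built for one starting point, so we make no claim on how often the failure occurs. The case $n=2$ of Theorem 1.1 is left open.

The closest earlier example is due to Bouchet, Audet and Bourdin [5, Example 1]. It has two accumulation points, neither a local minimizer, between which a dense family of auxiliary trial directions is divided. It relies on a specially designed search step, on coordinate polling, and on auxiliary directions sorted by quadrant. In Theorem 1.1 only the function and the starting point are chosen. Huang and Zhang [7] study a different kind of non-convergence, caused by random poll sets that too rarely contain a descent direction. The idea of iterates that shuttle along a segment while the mesh is refined comes from the third example of [2]. Theorem 1.2 adapts an idea of Riis, Ehrhardt, Quispel and Schönlieb [9], who obtain Clarke stationarity for discrete gradient methods from directions that recur with bounded gaps.

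Section 2 proves two properties of the Halton directions. Section 3 reduces Theorem 1.1 to finding a run in which no iterate is nearly aligned with the origin and another evaluated point. Section 4 constructs this run, and Section 5 proves Theorem 1.2.

## 2 Avoidable and isolated coincidences of the Halton directions

For a unit vector $p$, let $R(p)=I-2pp^T$. Put $Q_t=R(\omega_t)$, and let $\mathcal Q_t$ be the set of the $2n$ columns of $\pm Q_t$. For $x\ne0$, we write $|w|_x$ for the distance from $w$ to the line $\mathbb Rx$.

The columns of $P(t,\ell)$ are orthogonal and have a common length, which is at most $2^{-\ell}$. Rounding moves a vector by at most $\sqrt n/2$, so $\|2^{-\ell/2}q-\omega_t\|\le2\sqrt n\,2^{-\ell/2}$ for large $\ell$. Hence
$$2^\ell P(t,\ell)-Q_t\to0\quad\text{as }\ell\to\infty,\ \text{uniformly in }t.\tag{1}$$

Split $[0,1)^n$ into $S_a=\prod_i\pi_i^a$ boxes with sides $\pi_i^{-a}$. The box that contains $u_t$ depends only on $t$ modulo $S_a$. By the Chinese remainder theorem,
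$$\text{any }S_a\text{ consecutive indices put exactly one point }u_t\text{ in each box.}\tag{2}$$
In particular, for each nonempty open subset of the sphere, the indices $t$ for which $\omega_t$ belongs to it contain a residue class.

**Proposition 2.1** *Let $n\ge3$. Given $N$ and $M$, there are $S\ge M$ and $\eta>0$ with the following property. For any $N$ affine lines, any $S$ consecutive indices contain $M$ consecutive indices $t$ for which every vector of $\mathcal Q_t$ is at distance more than $\eta$ from every line.*

**Proof:** After adding the opposite lines, it suffices to treat the vectors $Q_te_j$. A line and the point $e_j$ lie in a common affine hyperplane, with unit normal $\nu$. If $Q_te_j$ is within $\eta$ of the line, then
$$2\,|\langle\omega_t,e_j\rangle\langle\omega_t,\nu\rangle|=|\langle Q_te_j-e_j,\nu\rangle|\le\eta .$$
So $u_t$ is within $\sqrt{n\eta}$ of one of two hyperplanes. The indices to be avoided thus have $u_t$ in a union of $4nN$ slabs.

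Take $\eta$ small and $a$ large, independently of the lines, so that the boxes meeting these slabs have total volume less than $1/(2M)$ and $S=S_a\ge2M$. By (2), fewer than $S/(2M)$ among any $S$ consecutive indices are to be avoided. One of $\lfloor S/M\rfloor$ disjoint blocks of $M$ consecutive indices contains none of them. ■

Given unit vectors $T$ and $v$, call $t$ an *$\varepsilon$-hit* if $|2g-mT|_v\le\varepsilon$ for some $g\in\mathcal Q_t$ and $m\in\mathbb Z$. Hits occur for every $\varepsilon>0$, since the directions are dense. The next result shows that a hit is never close to a second coincidence, even one that involves a step taken at the hit.

**Proposition 2.2** *Let $n\ge3$. For almost every pair of unit vectors $(T,v)$ and for every $S$, the following holds when $\varepsilon$ is small enough. If $t$ is an $\varepsilon$-hit and $0<|t'-t|\le S$, then*
$$|rc-2g-mT|_v>\varepsilon\qquad\text{for all }c\in\mathcal Q_{t'},\ g\in\mathcal Q_t\cup\{0\},\ r\in\{2,4\},\ m\in\mathbb Z.\tag{3}$$

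**Proof:** We may assume that $T$ and $v$ are linearly independent, so that only finitely many $m$ matter. Suppose that the statement fails for a sequence of values $\varepsilon\to0$. Pass to a subsequence along which $s=t'-t$ and all signs, column numbers and integers are constant. Assume also that $\omega_t\to p$, that $\omega_{t'}\to p'$, and that $t$ converges to some $\tau_i$ in the $\pi_i$-adic integers, for each $i$. Then $u_t\to u$ and $u_{t'}\to u+\delta$, where $\delta\in\mathrm{span}(p,p')$. In the limit,
$$A_1=\pm2R(p)e_j\in m_1T+\mathbb Rv,\qquad A_2=\pm rR(p')e_{j'}-2g\in m_2T+\mathbb Rv,\tag{4}$$
where $g=0$ or $g=\pm R(p)e_i$.

We show that this confines $(T,v)$ to countably many semialgebraic sets of dimension less than $2n-2$. These are null in the product of the two spheres. We use the elementary dimension theory of such sets [6].

First, suppose that $p$ lies in a given hyperplane through the origin. The first relation in (4) then confines $(T,v)$ to a set of dimension at most $2n-3$. Indeed, either $A_1\ne m_1T$ and $(p,T)$ determines $\pm v$, or $A_1=m_1T$ and $p$ determines $T$. We are therefore done whenever $p$ lies in one of a fixed countable family of hyperplanes.

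Call a coordinate $i$ *exceptional* if $\tau_i$ is an ordinary integer. In that case the $i$-th coordinates of $u$ and $\delta$ belong to $\mathbb Z[1/\pi_i]$. If $i$ is not exceptional, the carries stop when $s$ is added to $\tau_i$, so $\tau_i$ and $\tau_i+s$ differ in finitely many digits. Then $\delta_i\in\mathbb Z[1/\pi_i]$ and $0<|\delta_i|<1$.

If two coordinates are exceptional, one of them has an odd base. So $2u-e$ has two rational coordinates that are not both zero, and $p$ lies in a rational hyperplane. We may thus assume that at most one coordinate is exceptional. Then $\delta$ is rational and has at least two nonzero coordinates that are not exceptional. Since $\mathbb Z[1/\pi]\cap\mathbb Z[1/\pi']=\mathbb Z$ for distinct primes, these two coordinates have different absolute values. Hence
$$\delta\text{ is not a multiple of any vector }e_a\text{ or }e_a\pm e_b.\tag{5}$$

Suppose that $A_1$ and $A_2$ are linearly independent. Then $(m_1,m_2)\neq(0,0)$ and $v$ is parallel to $m_2A_1-m_1A_2\ne0$. Given $v$, (4) leaves at most two choices for $T$. For each $\delta$, the pairs $(p,p')$ with $\delta\in\mathrm{span}(p,p')$ form a set of dimension at most $n$. So $(T,v)$ lies in a set of dimension at most $n<2n-2$.

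Suppose finally that $A_2$ is a multiple of $A_1$. Then $R(p')e_{j'}=R(p)z$ for a unit vector $z$. This vector is either a signed coordinate vector, or $\pm\frac12e_i\pm\frac{\sqrt3}2e_j$ with $i\ne j$. The equality reads
$$e_{j'}-z=2\langle p',e_{j'}\rangle p'-2\langle p,z\rangle p .$$
If $z=e_{j'}$, then either $\langle p,e_{j'}\rangle=0$, or $p'=\pm p$ and $p$ is parallel to $\delta$. If $z\ne e_{j'}$, then $e_{j'}-z$ is not parallel to $\delta$. This follows from (5) when $z$ is a signed coordinate vector, and from the irrationality of $\sqrt3$ otherwise. Therefore $p\in\mathrm{span}(\delta,e_{j'}-z)$. In every case, $p$ lies in one of countably many hyperplanes. ■

## 3 A function that realizes a prescribed run

A *script* is a sequence $(x_k,\ell_k,t_k)$ that obeys the rules of OrthoMADS, but in which the outcome of each iteration is prescribed rather than computed. At a successful iteration, the points that precede the accepted one in last-success order are *rejected*. At an unsuccessful one, all $2n$ poll points are rejected. Let $Y_k$ consist of $x_k$ and the points rejected at iteration $k$. Set
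$$\varphi_k=1+\sum_{j\ge k,\ j\text{ successful}}\Delta_j^2 .$$

**Proposition 3.1** *Suppose that $\varphi_0<\infty$ and that all sets $Y_k$ lie in a compact set not containing the origin. Suppose also that for some $\kappa>0$, all $j,k$ and all $y\in Y_k$,*
$$|y-x_j|_{x_j}\ge\kappa\|y-x_j\|\qquad\text{and}\qquad\|y-x_j\|\ge\kappa(\varphi_k-\varphi_j).\tag{6}$$
*Then the algorithm follows the script on some Lipschitz, positively homogeneous function $f$ that is positive outside the origin. Moreover $f(x_k)=\varphi_k$, and $f^\circ(x;-x)\le-f(x)$ for all $x$.*

**Proof:** We use McShane's extension formula [8] on the unit sphere. Write $\bar x=x/\|x\|$ and define
$$f(0)=0,\qquad f(x)=\|x\|\,\inf_j\Bigl(\frac{\varphi_j}{\|x_j\|}+L\|\bar x-\bar x_j\|\Bigr),$$
where $L=\kappa^{-1}(\kappa^{-1}+\varphi_0/\inf_j\|x_j\|)$. The infimum is a positive Lipschitz function of $\bar x$, so $f$ is Lipschitz. Clearly $f(x_k)\le\varphi_k$.

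For $y\in Y_k$ and any $j$, (6) gives
$$\frac{\varphi_k}{\|y\|}-\frac{\varphi_j}{\|x_j\|}\le\Bigl(\frac1\kappa+\frac{\varphi_0}{\|x_j\|}\Bigr)\frac{\|y-x_j\|}{\|y\|}\le L\,\frac{|y|_{x_j}}{\|y\|}\le L\|\bar y-\bar x_j\| .$$
Thus $f(y)\ge\varphi_k$. It follows that $f(x_k)=\varphi_k$, that no rejected point improves on the iterate, and that every accepted point does. By induction on $k$, the algorithm follows the script.

Finally, if $L'$ is a Lipschitz constant of $f$ and $0<s<1$, homogeneity gives $f(y-sx)-f(y)\le-sf(y)+sL'\|y-x\|$. This proves the last claim. ■

## 4 A run without any stationary accumulation point

Let $n\ge3$. The iterates of our script travel back and forth in a direction $T$. They stay far from the origin, which they see in a direction close to $-v$. They advance at record iterations, where the poll directions do not change, and the fresh iterations normally fail. At a hit, a rejected point could be aligned with an iterate and the origin, so the script accepts the first point polled instead. The mesh is refined only at the end of each trip, at a place where the record directions cause no alignment.

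**Choice of the constants.** For a unit vector $T\ne e_1$, let $B$ be the reflection that exchanges $e_1$ and $T$. Its columns are $b_1=T,b_2,\dots,b_n$. Choose a pair $(T,v)$ that satisfies Proposition 2.2, such that the coordinates of $v$ in the basis $B$ are rationally independent and
$$\Bigl\|v-\frac{b_3-b_2}{\sqrt2}\Bigr\|<\frac1{10\sqrt n}.\tag{7}$$
This is possible because (7) defines a nonempty open set of pairs.

Put $D=600n$ and $K=10D$. Apply Proposition 2.1 with $M=3K$ to the lines $\frac12Bz+\mathbb Rv$, where $z\in\mathbb Z^n$ and $\|z\|_1\le2K$. This gives a number $S$. Cut the indices into blocks of length $S$, and fix in each block a *window* of $3K$ consecutive indices provided by the proposition. The last index of a window is a *checkpoint*.

Choose $0<\varepsilon<1/\sqrt n$ so small that (3) holds for $0<|t'-t|\le2S$ and that, for integer vectors with $\|z\|_1\le2K$,
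$$|Bz|_v>\varepsilon\ \ \text{if }z\ne0,\qquad\qquad|2c-Bz|_v>\varepsilon\ \ \text{if }c\in\mathcal Q_t\text{ and }t\text{ is in a window}.\tag{8}$$
From now on, a hit means an $\varepsilon$-hit. Windows contain no hit, and two hits are more than $2S$ apart.

Put $\varepsilon_*=\varepsilon/(10S)$. Choose $x_0$ so that $1$ and its coordinates are rationally independent. Take it so far in the direction $v$ that $\|x/\|x\|-v\|\le\varepsilon_*$ whenever $\|x-x_0\|\le4K$.

By (1) and (2), there are a number $W$ and levels $\lambda_1<\lambda_2<\cdots$, with $\lambda_1$ as large as we wish, such that $2\le\lambda_{m+1}-\lambda_m\le W$ and the columns of
$$B^m=2^{\lambda_m}P(\lambda_m+t_0,\lambda_m)$$
satisfy $\|b_i^m-b_i\|\le\varepsilon_*$. The level $\lambda_1$ is chosen last, and the constants that define the script do not depend on it. In particular, we assume that the difference in (1) has norm at most $\varepsilon_*$ for $\ell\ge\lambda_1-2$. Set $h_0=1$, $h_m=2^{-\lambda_m}$ and $\sigma_m=(-1)^{m+1}$.

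**The script.** Stage 0 consists of unsuccessful iterations at $x_0$, at levels $0,\dots,\lambda_1-1$. Stage $m\ge1$ has *unit* $h_m$, and stage 0 has unit $h_0$. Stage $m\ge1$ is built from the two *moves* of Table 1, each of which begins and ends at the record level $\lambda_m$.

| Level | Index | Plain move | Jump move |
|---|---|---|---|
| $\lambda_m$ | $\lambda_m+t_0$ | success with a step $\pm h_mb_i^m$ | success with the step $\sigma_mh_mb_1^m$ |
| $\lambda_m-1$ | $t$ | failure | success at the first point polled (the *jump*) |
| $\lambda_m-2$ | $t+1$ | | failure |
| $\lambda_m-1$ | $t+2$ | | failure |

Table 1: The two moves, when the next fresh index is $t$

Stage $m\ge1$ consists of a detour, a leg and a refinement.

- The *detour* uses plain moves. For $m\ge2$, it makes one step along $\sigma_{m-1}b_1^m$ and then $Kh_{m-1}/h_m$ steps along $b_2^m$. The first detour is described below.
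- The *leg* starts at the end $a_m$ of the detour. Its steps $\sigma_mh_mb_1^m$ are called *forward*. Its *opening* consists of at least $K$ plain forward moves, and ends at the first checkpoint that allows this. Afterwards all moves are forward, and a jump move is used exactly when $t$ is a hit. The only exception is a *correction*, which is inserted in each window after its first $K+2$ indices. The leg stops at a checkpoint, specified below, where $\sigma_m\langle x-a_1,b_1\rangle\in[1,2]$.
- The *refinement* consists of unsuccessful iterations at levels $\lambda_m,\dots,\lambda_{m+1}-1$.

Each leg uses more than $W$ fresh indices. The record indices therefore stay behind, and the fresh indices are consecutive throughout the run.

For a correction at the iterate $x$, round the coordinates of $(x-a_m)/h_m$ along $b_2,\dots,b_n$ to integers $z_2,\dots,z_n$. Then follow a shortest lattice path of plain moves with displacement $-h_m\sum_{i\ge2} z_ib_i^m$.

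Each correction comes at most $5S$ forward steps and one jump after the previous one, or after $a_m$. By induction, it starts within $(\sqrt n/2+3)h_m$ of the line $a_m+\mathbb Rb_1$, and it has at most $4n$ moves. Hence
$$\text{leg }m\text{ stays within }6nh_m\text{ of the line }a_m+\mathbb Rb_1.\tag{9}$$
Jumps and corrections are separated from each other, and from the two ends of the leg, by at least $K$ forward steps.

The first detour uses steps along $b_1^1$, $b_2^1$ and $b_3^1$. It never takes the same step twice in a row, and it never visits a point rejected in stage 0. To see that this is possible, note that for large $\lambda_1$ any two distinct points rejected in stage 0 are more than $1.5h_1$ apart. This follows from (1) at all but finitely many levels, and the points of the remaining levels are finitely many and isolated from the others. The two admissible next points are at most $\sqrt2h_1$ apart, so at least one of them is free.

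This detour continues until it has made at least $K/h_1$ steps along $b_2^1$ or $b_3^1$. It then stops as soon as the opening of leg 1 can consist of exactly $K$ moves. For large $\lambda_1$, all iterates and poll points of the script lie within $4K$ of $x_0$.

**Where the legs stop.** For $m\ge2$, *turn* $m$ consists of the last $K$ moves of leg $m-1$, the following refinement, detour $m$ and the opening of leg $m$. Let $x$ be the end of leg $m-1$. The iterates of the turn, and the points polled at its record iterations, lie in $x+h_m\mathcal A_m$. Here $\mathcal A_m$ is a finite set that does not depend on where the leg stops, provided that we allow for the longest possible opening. A constant $N$, independent of $m$ and $\lambda_1$, bounds the cardinality of $\mathcal A_m$, the norms of its elements and the number of moves in the turn.

Cut the interval $[1,2]$ into $2N^2+1$ equal pieces, and keep the $N^2+1$ odd-numbered ones. Consider the iterates at which the leg, if continued, would cross these pieces. By (7) and (9), iterates in different kept pieces span lines through the origin that make an angle of at least some $\theta>0$, independent of $m$ and $\lambda_1$. Each nonzero $a\in\mathcal A_m-\mathcal A_m$ is therefore within an angle less than $\theta/2$ of the lines of at most one piece. Select a piece for which this happens for no $a$, and let $\tilde x$ be the first iterate of the leg in that piece.

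Apply Proposition 2.1 with $M=2N+2S+1$ to the lines
$$a/r+\mathbb R\tilde x,\qquad a\in\mathcal A_m-\mathcal A_m,\quad r\in\{2,\ 2h_{m-1}/h_m\}.$$
A bounded number of moves after $\tilde x$, there is a checkpoint such that the directions of all indices within $N$ of it stay a fixed distance away from these lines. The leg stops at this checkpoint.

The iterates of the turn are within $O(h_m)$ of $\tilde x$. In view of (1), there is $\eta'>0$ such that, for large $\lambda_1$ and every iterate $x_j$ of every turn $m\ge2$,
$$|a|_{x_j}\ge\eta'\|a\|\qquad\text{for all }a\in\mathcal A_m-\mathcal A_m,\tag{10}$$
$$|y-x_j|_{x_j}\ge\eta'h_m\qquad\text{for all }y\text{ rejected at a fresh iteration of the turn}.\tag{11}$$
Finally, *turn* 1 consists of stage 0, the first detour and the opening of leg 1.

**Proposition 4.1** *If $\lambda_1$ is large enough, this script satisfies the assumptions of Proposition 3.1.*

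**Proof:** Stage $m\ge1$ has $O(1/h_m)$ successful iterations, each with $\Delta_k\le2h_m$. Hence $\varphi_k-1\le Ch_m$ when $k$ is in stage $m$, for a constant $C$.

Consider a *pair* formed by a point $y\in Y_k$ and an iterate $x_j$. Let $h$ be the unit of the stage that contains iteration $\min(j,k)$. Let $w=\pm(y-x_j)$, oriented from the earlier point to the later one. The *stretch* of the pair is the sequence of steps taken between iterations $j$ and $k$. Call the pair *trivial* if $y=x_j$ and $\varphi_j\ge\varphi_k$. To prove (6), it suffices to find $\kappa_0>0$ such that every nontrivial pair satisfies
$$|w|_{x_j}\ge\kappa_0\max(\|w\|,h).\tag{12}$$

*Distant pairs.* Let $\Lambda$ be the sum of the units of those steps of the stretch that belong to a detour and go along a second or third column. We have $\|y-x_k\|\le4h$, and each unit is at most a quarter of the previous one. With (9), this gives a decomposition $w=w_0+w_1$, where
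$$w_0=\beta_1b_1+\beta_2b_2+\beta_3b_3,\quad\beta_2,\beta_3\ge0,\quad\beta_2+\beta_3=\Lambda,\qquad\|w_1\|\le20nh+2\varepsilon_*\Lambda .$$
Since $\Lambda\le\sqrt2\|w_0\|$, it follows that $\Lambda\le2\|w\|+40nh$.

If $\|w\|\ge Dh$, then $\|w_1\|\le\|w\|/25$. By (7), the inner product of $w$ with $x_j/\|x_j\|$ is then at most $0.85\|w\|$ in absolute value. Thus $|w|_{x_j}\ge\|w\|/2$, and (12) holds.

Assume from now on that $\|w\|<Dh$, and let $m$ be the stage of the earlier iteration. Then $\Lambda<3Dh<Kh$, so the stretch does not contain all of detour $m+1$.

The stretch also has fewer than $K/2$ forward steps. Indeed, $\sigma_m\langle x,b_1\rangle$ increases by at least $0.99h$ at each forward step, and it increases at each jump. It loses at most $4n\varepsilon_*h$ in a correction, and at most $2h$ on the detours of the stretch. So both iterations lie in one leg, or both lie in one turn.

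*Pairs in one leg.* Suppose that $y$ is rejected at a hit in the opening. That index precedes the window in which the opening ends, so both iterations lie in the turn. Such pairs are treated below.

For the other pairs, replace $B^m$ by $B$, each fresh poll step by the corresponding multiple of a vector of $\mathcal Q_t$, and $x_j$ by $v$. This changes $|w|_{x_j}/h$ by at most $3K\varepsilon_*\le\varepsilon/10$. It therefore suffices to obtain the lower bound $\varepsilon$ after the replacement. The stretch meets at most one jump or correction.

Suppose first that the stretch contains no jump. It is then a lattice path that is monotone in each coordinate.

- If $y$ is an iterate or is rejected at a record iteration, then $w/h$ becomes $Bz$ with $\|z\|_1\le2K$. Along a monotone path, a rejected neighbor is never visited later. So $z\ne0$ unless the pair is trivial, and (8) applies.
- If $y$ is rejected in a plain move with fresh index $t'$, then $\pm w/h$ becomes $2c-Bz$ with $c\in\mathcal Q_{t'}$. If $t'$ is in a window, (8) applies. Otherwise the stretch has only forward steps, so $Bz$ is an integer multiple of $T$. The bound then holds because $t'$ is not a hit.
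- If $y$ is rejected at one of the last two iterations of a jump move, the stretch has only forward steps, and (3) applies with $g=0$.

Suppose now that the stretch contains a jump, made at the hit $t$. All its other steps are forward. The jump becomes $2hg$ with $g\in\mathcal Q_t$. It is the poll step closest in angle to the forward step, so $\langle g,\sigma_mT\rangle\ge0.9/\sqrt n$.

- If $y$ is rejected at a fresh iteration, its index differs from $t$, because nothing is rejected at a jump. So (3) applies.
- Otherwise, $y$ is an iterate or is rejected at a record iteration. A forward step that follows a forward step is polled first and causes no rejection. Just after the jump, the forward step is polled before its opposite. Thus $w/h$ becomes $w'=2g+i\sigma_mT+d$, where $i\ge0$ and $d\in\{0,\pm b_2,\dots,\pm b_n\}$. By (7),
$$|w'|_v\ge|\langle w',T\rangle|-\|w'\|\,|\langle v,T\rangle|\ge\frac{1.8}{\sqrt n}+i-\frac{i+3}{10\sqrt n}>\varepsilon .$$

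*Pairs in turn $m\ge2$.* If $y$ is rejected at a fresh iteration, (11) gives (12). Otherwise, by (10), it suffices to bound $\|w\|/h_m$ from below by a positive constant when the pair is nontrivial. Let $x$ be the end of leg $m-1$, and write $h_{m-1}/h_m=2^s$, where $2\le s\le W$. There are three cases.

- Both points lie in $x+h_{m-1}B^{m-1}\mathbb Z^n$, or both lie in $x+h_mB^m\mathbb Z^n$. In each of these lattices, only consecutive points of the path of the turn are neighbors. So no rejected point is visited later, and $w$ is a nonzero lattice vector.
- The point $y$ is rejected in the refinement, and the first case does not apply. Measure distances to $x$ in units of $h_m$, up to a factor that tends to 1 as $\lambda_1\to\infty$. The distance of $y$ is $2^i$ with $1\le i\le s$. The distance of $x_j$ is $\sqrt{1+l^2}$ if $x_j$ is on the detour. It is $l2^s$ if $x_j$ is on leg $m-1$, and then $i<s$. Here $l\ge0$ is an integer. These numbers differ from $2^i$ by at least a positive constant that depends only on $W$.
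- One point is an iterate of leg $m-1$ other than $x$, and the other is visited or rejected during the detour. Then $w/h_m=l2^s\sigma_{m-1}b_1^{m-1}+B^mz$, where $l\ge1$, $\sigma_{m-1}z_1\ge-1$, and $z$ has at most three nonzero entries. Replacing both bases by $B$ causes a small relative error and gives a vector of norm at least 3. So $\|w\|\ge h_m$.

*Pairs in turn 1.* These are finitely many. Their points lie in $x_0+\mathbb Q^n$, and by the choice of $x_0$ no two distinct points of this set are aligned with the origin. So (12) holds for some $\kappa_0$, provided that $w\ne0$ for each nontrivial pair.

The detour avoids the points rejected in stage 0. The path is monotone, so it does not return to an iterate or visit a point rejected at a later record iteration. A point rejected at a fresh iteration is at a distance between $1.9h_1$ and $2h_1$ from its iterate. It could be visited later in the turn only if the next two steps were equal. This happens only at the end of the detour and in the opening. There the fresh index is in a window, and (8) excludes the equality. ■

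**Proof of Theorem 1.1:** Apply Propositions 4.1 and 3.1. In stage $m\ge1$ we have $\Delta_k\le4h_m$, so $\Delta_k\to0$. The values $f(x_k)=\varphi_k$ decrease by $\Delta_k^2$ at each success and converge to 1.

The distances between consecutive lines $a_m+\mathbb Rb_1$ are summable. By (9), the iterates approach the limiting line. Their steps tend to zero, and $\langle x_k-a_1,b_1\rangle$ oscillates between $[-2,-1]$ and $[1,2]$. The accumulation points thus form a segment. At each of them $f(\hat x)=1$, and so $f^\circ(\hat x;-\hat x)\le-1$. ■

In summary, the run has an unsuccessful iteration with index $\ell+t_0$ at every level $\ell$, so the directions of its unsuccessful iterations are dense. Every point of the segment is a limit of unsuccessful iterates with vanishing poll size. Yet none of these points has a dense set of directions of its own.

## 5 Stationary limit points under a fixed polling order

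The example depends on the fact that a descent direction can belong to the poll set without ever being evaluated. We now show that Clarke stationarity is recovered when the poll is complete or has a fixed first column.

**Proof of Theorem 1.2:** If the levels were bounded above, the iterates would lie in a bounded subset of one mesh. There would be finitely many successes, and the levels would go to infinity. So $\liminf\Delta_k=0$.

Let $x_k\to\hat x$ and $\Delta_k\to0$ along a subsequence, and suppose that $f^\circ(\hat x;d)<0$ for a unit vector $d$. Since $f$ is locally Lipschitz, there are $\rho,c>0$ such that
$$f(x+s)\le f(x)-c\|s\|\quad\text{if }\|x-\hat x\|\le\rho,\ \ 0<\|s\|\le\rho,\ \ \bigl\|s/\|s\|-d\bigr\|\le\rho .$$

Consider the signed column that is polled first, or any fixed column if the poll is complete. Each column of $R(p)$ ranges over the whole sphere as $p$ varies. By (1) and (2), there are a level $\bar\ell$ and a residue class modulo some $S$, whose indices we call *favorable*, with the following property. If $t_j$ is favorable, $\ell_j\ge\bar\ell$ and $\|x_j-\hat x\|\le\rho$, then iteration $j$ is successful and decreases $f$ by at least $c\Delta_j/2$.

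Any $G=S^2+S$ consecutive iterations include a favorable index. To see this, note that $\max_{i\le j}t_i$ increases by at most one per iteration, and that each increase uses the new value as an index. If there are $S$ fresh iterations, then $S$ consecutive indices are used. Otherwise there are $S$ record iterations in a row. Their levels are consecutive integers, and so are their indices.

Let $f^*=\lim f(x_j)$, and take $k$ in the subsequence. Let $k'\le\infty$ be the first iteration from $k$ on with $\ell_{k'}<\bar\ell$ or $\|x_{k'}-\hat x\|>\rho$. Divide the iterations from $k$ to $k'-1$ into groups of $G$, with a remainder of fewer than $G$. Within a group, the poll sizes differ by a factor of at most $2^G$, and one iteration decreases $f$ by at least $c\Delta_j/2$. Therefore
$$\sum_{j=k}^{k'}\Delta_j\le C\bigl(\Delta_k+f(x_k)-f^*\bigr),$$
where $C$ depends only on $G$ and $c$.

The right side tends to zero along the subsequence, and the step of iteration $j$ has length at most $\Delta_j$. Hence $k'=\infty$ when $k$ is large. The iterates then remain within $\rho$ of $\hat x$, and $\ell_j\to\infty$. For every large $\ell$, the first passage from level $\ell$ to level $\ell+1$ is an unsuccessful record iteration with index $\ell+t_0$. Choosing $\ell$ so that this index is favorable gives a contradiction. ■
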